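# Policy-based Reinforcement Learning Cannot Avoid the Value Function: The Representation Complexity of Training Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Zhong (2023) showed that an optimal policy can be much easier to represent than the optimal value function. A policy-based learner, however, must also represent every policy that it visits during training. We study the representation complexity of this path and find that it is governed by value functions.

First, any two policies can be joined with almost no loss of return using only their two value functions. When the model and the two policies are small networks, this takes depth nearly linear in the horizon and width logarithmic in the number of states. Second, nearly linear depth is necessary, unconditionally. This holds even when the model, the optimal policy, the optimal value and all iterates of value iteration have one hidden layer. Third, among Boolean MDPs with constant-depth models, constant-depth policy networks can be trapped *if and only if* constant-depth optimal policies can have values that are hard to approximate. With general random disturbances, both statements are equivalent to $\mathsf P\not\subseteq\mathsf{TC}^0/\mathrm{poly}$. Thus the condition under which the representation hierarchy favors policies is exactly the condition under which it can reverse along the training path.

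## 1 Introduction

Representation complexity compares reinforcement learning (RL) paradigms through the functions that they approximate. Dong et al. (2020) and Zhu et al. (2023) separated models from value functions. Feng and Zhong (2023) placed policies between the two. They constructed Markov decision processes (MDPs) with a constant-depth model and optimal policy but a $\mathsf P$-complete optimal value, and observed the same ordering of approximation errors in control benchmarks.

These results concern the function at which learning ends. Policy gradient methods approach that function through small improvements, and each intermediate policy must fit in the network. This raises the following question:

> *How complex must the policies be that a learner passes through on its way to a simple optimal policy?*

For supervised learning with a convex loss, the question is trivial. Convex combinations join any two networks at the same depth and twice the width, without exceeding the larger of their losses. In RL the answer is different.

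### 1.1 Our Contributions

We consider stationary policies in discounted MDPs with effective horizon $H$. Table 1 summarizes the results.

| | Model | Optimal policy | Optimal value and value iteration | Path from the uniform policy |
|---|---|---|---|---|
| Any MDP (Theorem 3.2) | depth $L$ | depth $L$ | no assumption | depth $O(LH\log H)$ suffices |
| Tent MDP (Theorem 4.5) | depth 1 | constant | depth 1 | depth $\Theta(H/\log H)$ |
| Boolean MDPs (Theorems 5.2, 5.3) | constant depth | constant | constant depth | constant depth can fail iff $\mathsf P\not\subseteq\mathsf{TC}^0/\mathrm{poly}$ |

*Table 1: Depth at polynomial width, allowing a small constant loss of return along the path. The last row uses general disturbances.*

- **Two value functions suffice.** Given approximate value functions of two policies, a constant number of extra neurons connects the policies with almost no loss. No assumption on exploration is needed.
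- **The path can be much harder than all three endpoints.** We construct a one-dimensional MDP with a simple model, optimal policy and optimal value. Below a sharp depth threshold, a policy network that starts from the uniform policy must lose almost all of its return before it can improve appreciably. Above the threshold, a monotone path to the optimum exists.
- **Traps are equivalent to the policy–value gap.** In the Boolean setting, there is a dichotomy. Either all constant-depth policies can be connected at constant depth with inverse-polynomial loss, or nearly maximal traps exist. The second case holds exactly when optimal policies can be easy while their values are hard in on-policy mean squared error.

### 1.2 Related Works

**Representation Complexity in RL.** Following the works above, Ghugare et al. (2026) proved a time hierarchy for optimal policies and remarked that computational limits may act like partial observability. Shan et al. (2026) used the policy–value gap to motivate generative critics. These separations concern the final policy or value, both of which are trivial in our examples.

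**Landscapes of Policy Optimization.** Tabular policies admit monotone paths to an optimum (Müller and Montúfar, 2022). The closest positive result for networks is due to Zeng et al. (2023). They prove exact connectedness of superlevel sets when the first layer has width at least $2|\mathcal S|$. For approximate connectivity between small policies in a small model, we replace $|\mathcal S|$ by $\log|\mathcal S|$ and determine the price in depth up to logarithmic factors.

The closest negative result is Example 1 of Bhandari and Russo (2024), in which a class of state-independent policies contains the optimum and also a bad local optimum. One more parameter removes that example. Our traps persist for every polynomial width, although the model is a fixed small network. DeWeese and Qu (2026) escape local optima by correlating actions over time, which leaves the class of stationary policies.

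**Techniques.** Following whichever policy has the larger value is known as policy switching or max-following (Chang et al., 2004; Cheng et al., 2020). We extend that single policy to a path by adding an offset. We also use fixed-seed rollouts (Ng and Jordan, 2000), the tent map and piece counting (Telgarsky, 2016; in RL, Dong et al., 2020), and Levin's (1987) proof of Yao's XOR lemma. Letting the dynamics evaluate a circuit comes from Feng and Zhong (2023).

### 1.3 Notations

We write $x^+=\max\{x,0\}$ and $\operatorname{clip}(x)=x^+-(x-1)^+$, the projection of $x$ onto $[0,1]$. Inequalities between functions are pointwise.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has a finite state space $\mathcal S\subset\mathbb R^d$, actions $\{0,1\}$, rewards $r(s,a)\in[0,1]$, an initial law $\mu$ and a discount $\gamma$. We put $H=1/(1-\gamma)$. The next state is $F(s,a,\xi)$, where the *disturbances* $\xi$ are i.i.d. The *model* is the pair $(F,r)$.

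A policy $\pi:\mathcal S\to[0,1]$ gives the probability of action $1$. Values are normalized to $[0,1]$:
$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(\pi)=\mathbb E_\mu V^\pi .$$
We normalize $Q^\pi$, $Q^*$ and the Bellman operator $\mathcal T^\pi$ in the same way. Let $Q_t$ be the $t$-th iterate of value iteration from $Q_0=0$, and let $d^\pi$ be the discounted occupancy law. The performance difference lemma (Kakade and Langford, 2002) gives
$$|J(\pi)-J(\pi')|\le H\,\mathbb E_{s\sim d^\pi}|\pi(s)-\pi'(s)|.\tag{2.1}$$

### 2.2 Function Approximation along a Training Path

A *network* is a ReLU multi-layer perceptron with real weights. Its depth is its number of hidden layers. Let $\Pi(L,w)$ consist of the policies $\operatorname{clip}\circ g$, where $g$ has depth at most $L$ and width at most $w$.

**Definition 2.1 (Connectivity).** Policies $\pi_0,\pi_1$ are *$\varepsilon$-connected in* $\Pi\subseteq[0,1]^{\mathcal S}$ if some continuous path in $\Pi$ joins them and has return at least $\min\{J(\pi_0),J(\pi_1)\}-\varepsilon$ throughout.

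Every continuous curve of weights gives such a path of policies, and all paths that we construct arise in this way.

**Definition 2.2 (Trap).** Let $0<\varepsilon<\frac12\min\{c,1-c\}$. A class $\Pi$ is *$(c,\varepsilon)$-trapped* if it contains a policy of return $1$, and every $\pi_0\in\Pi$ with $\pi_0\le3/5$ satisfies the following.

1. $|J(\pi_0)-c|\le\varepsilon$.
2. Every finite sequence in $\Pi$ from $\pi_0$ to a policy of return above $c+\varepsilon$, with steps at most $1/16$ in the supremum norm, contains a policy of return at most $\varepsilon$.

The starting policies include the uniform policy and all policies near it. By uniform continuity, condition 2 also applies to continuous paths. In particular, no continuous ascent from $\pi_0$ ever exceeds $c+\varepsilon$, however long it runs.

### 2.3 Computational Complexity

Circuit classes are nonuniform, since weights may depend arbitrarily on the input length. Thus $\mathsf{TC}^0$ denotes polynomial-size, constant-depth threshold circuits, and $\mathsf{NC}^1$ denotes logarithmic-depth circuits of fan-in two.

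An *$(L,w)$-bounded* network has depth at most $L$, width at most $w$, and weights and biases in $[-w,w]$. Let $\Pi_{\rm b}(L,w)$ be the corresponding policy class. A sequence of functions on $\mathrm{poly}(n)$ bits is *shallow* if it is computed by $(O(1),\mathrm{poly}(n))$-bounded networks.

We use two standard facts.

- Functions in $\mathsf{TC}^0$ are shallow. By table lookup, so are $[0,1]$-valued functions of $O(\log n)$ bits.
- A shallow function can be evaluated to any constant accuracy in $\mathsf{TC}^0$. To do so, round the weights to $O(\log n)$ bits and use threshold circuits for iterated addition, multiplication and comparison (Chandra et al., 1984).

## 3 The Connection between Training Paths and Value Functions

Mixing two policies at the same rate in every state can destroy the return. We instead switch states in order of the difference between the two values.

**Theorem 3.1 (Two value functions suffice).** Let $0<\delta\le1$, and let $\Delta:\mathcal S\to[-1,1]$ satisfy $|\Delta-(V^{\pi_1}-V^{\pi_0})|\le\delta$. For $\theta\in[-2,2]$, define
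$$\lambda_\theta=\operatorname{clip}\Big(\frac{\Delta+\theta}{\delta}\Big),\qquad 
\sigma_\theta=\pi_0+\max\{-\lambda_\theta,\min\{\lambda_\theta,\pi_1-\pi_0\}\}.\tag{3.1}$$
Then $\sigma_\theta$ is a continuous path of policies from $\pi_0$ to $\pi_1$, and
$$V^{\sigma_\theta}\ \ge\ \max\{V^{\pi_0}-\theta^+,\ V^{\pi_1}-(-\theta)^+\}-2H\delta .$$
In particular, $J(\sigma_\theta)\ge\min\{J(\pi_0),J(\pi_1)\}-2H\delta$ for every initial law.

*Proof.* See Appendix A.1.

Formula (3.1) uses a constant number of ReLUs and never evaluates an intermediate policy. The network therefore does not grow along the path.

**Theorem 3.2 (Representation complexity of training paths).** Suppose that $F$ and $r$ are computed by networks of depth at most $L$ and width at most $w$, where $L\ge1$ and $w\ge d$. For $0<\varepsilon\le1/2$, any two policies in $\Pi(L,w)$ are $\varepsilon$-connected in $\Pi(L',w')$, with
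$$L'=O\big(LH\log(H/\varepsilon)\big),\qquad w'=O\big(wH^2\varepsilon^{-2}\log(2|\mathcal S|)\big).$$

*Proof.* See Appendix A.2.

## 4 The Separation between Training Paths and Their Endpoints

We first build a small MDP that traps policies unable to tell certain states apart. We then make those states indistinguishable to networks of small depth, while keeping the MDP fully observed.

### 4.1 Gate MDP and Its Maskings

Fix $c,\varepsilon$ as in Definition 2.2. Put $m=\lceil64/\varepsilon\rceil$, choose $k\ge2$ with $60mk(4/5)^k\le\varepsilon^2/4$, and set $\beta=1-\varepsilon/(60mk)$.

**Definition 4.1 (Gate MDP).** The discount is $\beta$. The state set $B$ consists of a *chain* $Z=\{0,\dots,k-1\}$, a *gate* $k$, a *sink* $\bot$, and *corridor* states $(z,j)$ with $2\le z\le k$ and $1\le j<m$. Identifying $(z,0)$ with $z$, the rewards and transitions are as follows.

| State | Action | Reward | Next state |
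|---|---|---|---|
| $z\in Z$ | 1 | 1 | $\max\{z-1,0\}$ |
| $z\in Z$ | 0 | 0 | $(\min\{z+2,k\},\,m-1)$ |
| $(z,j)$ | any | 0 | $(z,j-1)$ |
| $k$ | 1 | 1 | $0$ |
| $k$ | 0 | $c$ | $\bot$ |
| $\bot$ | any | $c$ | $\bot$ |

The *type* of a state is "chain", "gate", "sink", or "corridor with index $j$".

Always playing $1$ earns return $1$. The uniform policy drifts to the gate and settles in the sink, earning about $c$. A policy that plays $1$ with probability $4/5$ drifts away from the gate but still spends nearly all its time in corridors, earning almost nothing.

**Definition 4.2 (Masking).** An *$R$-step masking* is an MDP with discount $\gamma=\beta^{1/R}$ and state laws $(D_b)_{b\in B}$ with disjoint supports. It runs in rounds of $R$ steps.

Suppose that a round starts at any state in the support of $D_b$, and its first action is $a$. The other actions of the round have no effect. Each step pays the Gate MDP's reward for $(b,a)$, and the round ends with law $D_{b'}$, where $b'$ is the successor of $(b,a)$.

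Each state displays a *label*, consisting of the position in the round, the type of $b$, and, after the first step, the action $a$. The state space consists of all states reachable from these supports. The law $\mu$ is obtained by starting from $D_0$ and playing $1$ for a uniformly random number of steps in $\{0,\dots,R-1\}$.

For a policy $\pi$ in a masking, write $p_\pi(b)=\mathbb E_{D_b}\pi$.

**Lemma 4.3.** Every masking has the following properties.

1. The policy $\pi^*\equiv1$ is optimal at every state, $J(\pi^*)=1$, and $d^{\pi^*}=\mu$.
2. $Q^*$ and all $Q_t$ depend only on the label and the action.
3. A class $\Pi\ni\pi^*$ is $(c,\varepsilon)$-trapped if $|p_\pi(z)-p_\pi(0)|\le1/32$ for all $\pi\in\Pi$ and $z\in Z$.

*Proof.* See Appendix B.1.

### 4.2 Tent MDP

Let $\tau(y)=(1-|2y-1|)^+$ be the tent map. On $[0,1]$ it has inverse branches $\varphi_0(y)=y/2$ and $\varphi_1(y)=1-y/2$. Fix distinct points $y_b\in(0,1)$ for $b\in B$.

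**Definition 4.4 (Tent MDP).** For $T\ge1$, this is the following $(2T+1)$-step masking. A state is a real number $s=2\ell+y$ with $y\in(0,1)$. The integer $0\le\ell\le O(T)$ encodes the label and, once it is known, the type of $b'$. The value $\ell=0$ denotes the start of a round of chain type.

Under $D_b$, the number $y$ is the image of $y_b$ under $T$ independent uniformly random branches. A round has three parts.

1. For $T$ steps, replace $y$ by $\tau(y)$. This recovers $y_b$.
2. In one step, replace $y_b$ by $y_{b'}$ and record the type of $b'$.
3. For $T$ steps, replace $y$ by $\varphi_\xi(y)$, where $\xi$ is a fair bit.

**Theorem 4.5 (Representation complexity of Tent MDP).** With implied constants depending only on $\varepsilon$, the Tent MDP has $H=\Theta(T)$ and $\log|\mathcal S|=O(T)$. The functions $F,r,\pi^*,Q^*$ and all $Q_t$ are computed by networks of depth $1$ and width $O(T)$. Moreover:

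1. If $L\log_2(w+1)\le T-5$, then $\Pi(L,w)$ is $(c,\varepsilon)$-trapped.
2. If $w\ge3$ and $(L-1)\lfloor\log_2(w-1)\rfloor\ge T$, then $\Pi(L,w)$ contains a path of nondecreasing return from the uniform policy to a policy of return $1$.

*Proof.* See Appendix B.2.

At polynomial width, the threshold depth is $(1+o(1))\,T/\log_2w$. The dependence on $H$ of the depth in Theorem 3.2 is therefore optimal up to a factor $O(\log^2H)$. The lower bound allows arbitrary real weights.

**Remark 4.6 (What causes the trap).** The distribution mismatch coefficient $\|d^{\pi^*}/\mu\|_\infty$ of Agarwal et al. (2021) equals $1$, so the trap is not due to poor coverage of the optimal policy. Nor is the MDP hard to solve: value iteration stays at depth $1$, and acting greedily on the reward is optimal. The obstruction concerns methods that change the policy gradually. It also shows that $V^*$ alone cannot replace the two value functions in Theorem 3.1.

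## 5 The Equivalence between Traps and the Policy–Value Gap

We now turn to Boolean states, where Feng and Zhong (2023) formulate their hierarchy. We consider two conventions for randomness.

- With *fair disturbances*, $\xi$ is a uniform bit string. A sequence of laws is *admissible* if polynomial-size circuits sample it from uniform bits.
- With *general disturbances*, $\xi$ may have any law, and every sequence of laws is admissible.

**Definition 5.1 (Shallow family).** A sequence of MDPs is a *shallow family* if states and disturbances have $\mathrm{poly}(n)$ bits, $H\le\mathrm{poly}(n)$, the model is shallow, and the initial laws are admissible.

**Theorem 5.2 (Equivalence).** Under either convention, the following statements are equivalent.

**(A) Policy–value gap.** There are a shallow family with a shallow optimal policy $\pi^*$ and a constant $\kappa$ such that every shallow $g$ satisfies
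$$\mathbb E_{s\sim d^{\pi^*},\,a\sim\pi^*(s)}\big(g(s,a)-Q^*(s,a)\big)^2>n^{-\kappa}$$
for infinitely many $n$.

**(B) Barriers.** There are a shallow family, two shallow policies and a constant $\kappa$ with the following property. For every constant $L$ and polynomial $w$, the policies fail to be $n^{-\kappa}$-connected in $\Pi_{\rm b}(L,w(n))$ for infinitely many $n$.

**(C) Traps.** For all $c,\varepsilon$ as in Definition 2.2, there is a shallow family in which $\pi^*\equiv1$, $d^{\pi^*}=\mu$, and $Q^*$ and all $Q_t$ are shallow. Nevertheless, for every constant $L$ and polynomial $w$, the class $\Pi_{\rm b}(L,w(n))$ is $(c,\varepsilon)$-trapped for infinitely many $n$.

*Proof.* See Appendix C.1.

Up to normalization, the error in (A) is the one measured in the experiments of Feng and Zhong. The next theorem relates it to the nonuniform version of their hypothesis $\mathsf{TC}^0\ne\mathsf P$.

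**Theorem 5.3 (Complexity characterization).** With general disturbances, (A)–(C) hold if and only if $\mathsf P\not\subseteq\mathsf{TC}^0$. With fair disturbances, they follow from $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$ and imply $\mathsf P\not\subseteq\mathsf{TC}^0$.

*Proof.* See Appendix C.2.

**Remark 5.4 (The episodic setting).** Suppose that each step $h$ of a finite horizon has its own network, and that some shallow policy $\pi^*$ is optimal from every state. Move $\pi_h$ linearly to $\pi_h^*$, from the last step to the first. This never lowers the return (cf. Bagnell et al., 2003; Bhandari and Russo, 2024). Hence (C) relies on stationarity.

Barriers between return-maximizing policies remain, however. Let the MDP pay $1$ exactly when $j$ successive decisions agree, and mask the action history as in Appendix C.1. If (A) holds, Lemma D.2 with $\eta=2^{-j}/j$ applies. For infinitely many $n$, a policy's $i$-th decision then has probability within $\eta$ of its value $p_i$ at a fixed reference history. By coupling, its return is within $2^{-j}$ of $\prod_i p_i+\prod_i(1-p_i)$. Both constant deterministic policies earn $1$. Every path between them crosses $\sum_ip_i=j/2$, where the AM–GM inequality bounds the return by $3\cdot2^{-j}$.

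## 6 Conclusions

A network that represents the model, the optimal policy and the optimal value may still be too shallow for gradual policy improvement. Representing the values of the initial and final policies is always enough, and the resulting depth is nearly optimal. For constant-depth networks, traps exist precisely when policies can be easier than values.

Our traps use random transitions to refresh the mask. We do not know whether the equivalence holds for deterministic dynamics, or whether $\mathsf P\not\subseteq\mathsf{TC}^0$ suffices with fair disturbances.

## References

- Agarwal, A., Kakade, S., Lee, J. and Mahajan, G. (2021). On the theory of policy gradient methods. *JMLR* 22.
- Bagnell, J. A., Kakade, S., Ng, A. and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.
- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38.
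- Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research* 72.
- Chandra, A., Stockmeyer, L. and Vishkin, U. (1984). Constant depth reducibility. *SIAM J. Comput.* 13.
- Chang, H. S., Givan, R. and Chong, E. (2004). Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dyn. Syst.* 14.
- Cheng, C.-A., Kolobov, A. and Agarwal, A. (2020). Policy improvement via imitation of multiple oracles. *NeurIPS*.
- DeWeese, A. and Qu, G. (2026). Revisiting policy gradients for restricted policy classes. arXiv:2605.10909.
- Dong, K., Luo, Y., Yu, T., Finn, C. and Ma, T. (2020). On the expressivity of neural networks for deep reinforcement learning. *ICML*.
- Feng, G. and Zhong, H. (2023). Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248.
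- Ghugare, R., Bortkiewicz, M., Ziarko, A. and Eysenbach, B. (2026). On the role of computation in reinforcement learning. arXiv:2602.05999.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kilian, J. (1988). Founding cryptography on oblivious transfer. *STOC*.
- Levin, L. (1987). One-way functions and pseudorandom generators. *Combinatorica* 7.
- Müller, J. and Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*.
- Ng, A. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Shan, Z., Zhong, H., Wang, L. and Zhao, L. (2026). Bringing value models back. arXiv:2604.10701.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Zeng, S., Doan, T. and Romberg, J. (2023). Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems. *NeurIPS*.
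- Zhu, H., Huang, B. and Russell, S. (2023). On representation complexity of model-based and model-free reinforcement learning. arXiv:2310.01706.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

At each state, $\sigma_\theta$ is a convex combination of $\pi_0$ and $\pi_1$. We can give $\pi_1$ weight zero when $\lambda_\theta=0$, and $\pi_0$ weight zero when $\lambda_\theta=1$. Since $\lambda_{-2}=0$ and $\lambda_2=1$, the path has the stated endpoints.

Put
$$U_0=V^{\pi_0}-\theta^+,\qquad U_1=V^{\pi_1}-(-\theta)^+,\qquad W=\max\{U_0,U_1\}.$$
The subtracted constants are nonnegative and $\gamma<1$. Therefore $\mathcal T^{\pi_i}W\ge\mathcal T^{\pi_i}U_i\ge U_i$.

The difference $U_1-U_0$ is within $\delta$ of $\Delta+\theta$. At any state:

- If $\pi_1$ has positive weight, then $\Delta+\theta>0$, so $U_1\ge W-\delta$.
- If $\pi_0$ has positive weight, then $\Delta+\theta<\delta$, so $U_0\ge W-2\delta$.

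Hence $\mathcal T^{\sigma_\theta}W\ge W-2\delta$. Iterating gives $V^{\sigma_\theta}\ge W-2H\delta$. Finally, $W\ge V^{\pi_0}$ for $\theta\le0$, and $W\ge V^{\pi_1}$ for $\theta\ge0$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1 (Rollout networks).** Assume the hypotheses of Theorem 3.2, and let $\pi\in\Pi(L,w)$ and $0<\delta\le1/2$. Some $[0,1]$-valued network of depth $O(LH\log(1/\delta))$ and width $O(w\delta^{-2}\log(2|\mathcal S|))$ approximates $V^\pi$ within $\delta/2$ at every state. The same holds for $Q^\pi$. For a shallow policy in a shallow family, the weights are bounded by $\mathrm{poly}(n,1/\delta)$.

*Proof.* Let $K=\lceil H\ln(8/\delta)\rceil$ and $\eta=\delta/(8K)$. A *seed* consists of $K$ disturbances $\xi_t$ and $K$ uniform numbers $u_t\in[0,1]$, all independent. For a fixed seed and input $s_0$, compute
$$a_t=\operatorname{clip}\Big(\frac{\pi(s_t)-u_t}{\eta}\Big),\qquad s_{t+1}=F(s_t,a_t,\xi_t),\qquad G=\operatorname{clip}\Big((1-\gamma)\sum_{t<K}\gamma^tr(s_t,a_t)\Big),$$
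using the given networks even on invalid inputs. This is a network of depth $O(LK)$ and width $O(w)$, with the seed stored in its biases.

We have $a_t=\mathbf 1[u_t<\pi(s_t)]$ unless $u_t$ falls in an interval of length $\eta$. Thus the computation follows a true rollout except with probability $K\eta=\delta/8$. Truncation costs $\gamma^K\le\delta/8$, so $|\mathbb EG-V^\pi(s_0)|\le\delta/4$.

By Hoeffding's inequality and a union bound, some $O(\delta^{-2}\log(2|\mathcal S|))$ seeds have an average within $\delta/4$ of $\mathbb EG$ at every state. Run them in parallel and average. For $Q^\pi$, supply $a_0$ as an input. The weight bound follows from the displayed formulas. ∎

To prove Theorem 3.2, take $\delta=\varepsilon/(2H)$. Let $\Delta$ be the difference of the rollout networks of $\pi_1$ and $\pi_0$, and apply Theorem 3.1. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.3

Let $v(p)$ be the value at state $0$ of a policy $p$ in the Gate MDP.

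**Lemma B.1.**

1. If $p\le3/5$, then $v(p)\ge c-\varepsilon/2$.
2. If $p\le7/8$ on $Z$, then $v(p)\le c$.
3. If $3/4\le p\le7/8$ on $Z$, then $v(p)\le\varepsilon/2$.

*Proof.* Let $z_0=0,z_1,\dots$ be the positions at successive decisions, omitting corridors. Let $N$ be the number of decisions before the first visit to the gate.

**Part 1.** Allow the last move to overshoot to $k+1$. Each increment has conditional mean at least $2\cdot\frac25-\frac35=\frac15$. Optional stopping gives $\mathbb EN\le5(k+1)$.

Each chain decision takes at most $m$ steps. The number of gate visits before absorption is geometric, with mean at most $5/2$. The arrival time $t_\bot$ at the sink therefore satisfies
$$\mathbb Et_\bot\le\tfrac52\big(5m(k+1)+1\big)\le30mk.$$
Consequently $v(p)\ge c\,\mathbb E\beta^{t_\bot}\ge c-(1-\beta)\mathbb Et_\bot\ge c-\varepsilon/2$.

**A common estimate.** Assume $p\le7/8$ on $Z$. Let $U$ be the value function of $p$, either in the Gate MDP or in the process stopped at the gate with $U(k)=0$. Put $M=\max_ZU$, and suppose that $U(k)\le M+1-\beta$. At a maximizing state, with action probability $q$, the Bellman equation gives
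$$M\le q(1-\beta+\beta M)+(1-q)\beta^m(M+1-\beta)\le1-\beta+qM+(1-q)\beta^mM.$$
Since $m(1-\beta)\le1$, we have $1-\beta^m\ge m(1-\beta)/2$. Hence
$$M\le\frac{1-\beta}{(1-q)(1-\beta^m)}\le\frac{16}{m}\le\frac\varepsilon4.\tag{B.1}$$

**Part 2.** If $M>c$ in the Gate MDP, then $U(k)\le\max\{c,1-\beta+\beta M\}\le M+1-\beta$. Now (B.1) contradicts $M>c$.

**Part 3.** By (B.1) for the stopped process, rewards before the gate contribute at most $\varepsilon/4$. Later rewards contribute at most $\mathbb E\beta^N$.

Let $\Phi(z)=(5/4)^z$. Since $\frac34\cdot\frac45+\frac14\cdot\frac{25}{16}<1$, the conditional expectation of $\Phi$ does not increase at positive chain states. At $0$ it increases by less than $1$. Thus $\mathbb E\Phi(z_{t\wedge N})\le1+t$, and $\Pr(N\le t)\le(1+t)(4/5)^k$. It follows that
$$\mathbb E\beta^N=(1-\beta)\sum_{t\ge0}\beta^t\Pr(N\le t)\le\frac{(4/5)^k}{1-\beta}\le\frac\varepsilon4.\qquad∎$$

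We now prove Lemma 4.3.

**Optimal Policy and Values.** Fix a state and an action in a masking. The rewards are forced until the next round of chain or gate type, or forever if the sink intervenes. The forced rewards and their duration depend only on the label and the action. Afterwards, always playing $1$ earns the maximal reward $1$ at each step.

This continuation therefore maximizes every term of the reward sequence. That proves the claims about $Q_t$ and $Q^*$. The first action matters only at the start of a chain or gate round, where $1$ is optimal. Finally, under $\pi^*$ a round leads from $D_0$ to $D_0$ and pays $1$ throughout. So $\mu$ is stationary and $J(\pi^*)=1$.

**Trap.** At the starts of rounds, $\pi$ induces the Gate MDP under the policy $p_\pi$. Since $(1-\gamma)\sum_{i<R}\gamma^i=1-\beta$, we have $\mathbb E_{D_0}V^\pi=v(p_\pi)$. The initial partial round pays $1$ per step. Hence, for some $\rho\in[\beta,1]$ independent of $\pi$,
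$$J(\pi)=1-\rho+\rho\,v(p_\pi),\qquad\text{so}\qquad v(p_\pi)\le J(\pi)\le v(p_\pi)+\varepsilon/2.\tag{B.2}$$

Parts 1 and 2 of Lemma B.1 give $|J(\pi_0)-c|\le\varepsilon$ whenever $\pi_0\le3/5$.

If $J(\pi)>c+\varepsilon$, part 2 gives $p_\pi(z)>7/8$ for some $z\in Z$, and so $p_\pi(0)>27/32$. A sequence that starts with $p_\pi(0)\le3/5$ and has steps at most $1/16$ must therefore visit a policy with $p_\pi(0)\in[25/32,27/32]$. That policy has $3/4\le p_\pi\le7/8$ on $Z$. By part 3 and (B.2), its return is at most $\varepsilon$. ∎

### B.2 Proof of Theorem 4.5

**Model and Values.** We have $(1-\beta)/R\le1-\gamma\le\ln(1/\beta)/R$, so $H=\Theta(T)$. There are $O(T2^T)$ states.

Fix $(\ell,a,\xi)$. On valid states, $F$ agrees with a continuous piecewise linear function of $y$ having $O(1)$ pieces. For the middle step, this follows by interpolating through the points $y_b$. The functions $r,Q^*,Q_t$ are constant in $y$ by Lemma 4.3.

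With $C=2\max\ell+2$, the variable $s+C(a+2\xi)$ places these $O(T)$ cases in disjoint intervals. Interpolate across the gaps. Each function becomes a univariate piecewise linear function with $O(T)$ pieces, which one hidden layer of width $O(T)$ computes.

**Lower Bound.** On an interval where all earlier layers are affine, a new layer introduces at most $w$ breakpoints. A network of depth $L$ thus has at most $(w+1)^L$ affine pieces. Its clipped output is monotone on each piece, so every $\pi\in\Pi(L,w)$ has total variation at most $(w+1)^L$ on $[0,1]$.

The $2^T$ compositions $\varphi$ of $T$ branches map $[0,1]$ onto intervals with disjoint interiors. For $z\in Z$,
$$|p_\pi(z)-p_\pi(0)|\le2^{-T}\sum_\varphi|\pi(\varphi(y_z))-\pi(\varphi(y_0))|\le2^{-T}(w+1)^L\le\frac1{32}.$$
Apply Lemma 4.3.

**Upper Bound.** The iterate $\tau^j$ has $2^j+1$ breakpoints and vanishes outside $[0,1]$. One layer of width $2^j+1$ computes it. By the hypothesis, $L-1$ layers of width $w$ therefore compute $\tau^T$.

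Three ReLUs compute a hat function $\psi$ with $\psi(y_0)=1$ that vanishes at $0$ and at all other $y_b$. Consider
$$\pi_t=\tfrac12+\tfrac t2\,\psi\circ\tau^T,\qquad t\in[0,1].$$
The induced policy has $p(0)=q=(1+t)/2$ and equals $1/2$ elsewhere. Decomposing at the first return to $0$ gives
$$v=q(1-\beta+\beta v)+(1-q)(A_0+A_1v),$$
where $A_0$ and $0\le A_1<1$ do not depend on $q$. Thus $v$ is linear-fractional in $q$, has no pole on $[1/2,1]$, and is monotone. It attains the maximal value $1$ at $q=1$, so it is nondecreasing. By (B.2), the same holds for $J(\pi_t)$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

We show that each statement is equivalent to the following one.

**(D) Hard predicate.** There are Boolean functions $f_n$ with polynomial-size circuits, admissible laws $\nu_n$ and a constant $\kappa$ such that every shallow $g$ has $\mathbb E_{\nu_n}(g-f_n)^2>n^{-\kappa}$ for infinitely many $n$.

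We will run a circuit inside an MDP as follows. The state stores the circuit's inputs, one bit per gate, and a counter. At each step, every gate is recomputed from the stored values of its predecessors. All gates are correct after as many steps as the circuit's depth. Each next-state bit depends on $O(\log n)$ bits, so these dynamics are shallow.

**Step 1: (D) implies (A).** Start with $x\sim\nu_n$ and blank registers, and ignore the actions. Evaluate $f_n(x)$ for $R=\mathrm{poly}(n)$ steps without reward. Then stay in place and pay $f_n(x)$ forever.

Take $\gamma=1-1/(2R)$. Every policy is optimal. At initial states, $Q^*=\gamma^Rf_n(x)$, with $\gamma^R\ge1/2$. Since $d^{\pi^*}\ge\mu/H$, an approximation of $Q^*$ with mean squared error $e$ yields one of $f_n$ with error at most $4He$. This proves (A).

**Step 2: (D) implies (C).** Identify $B$ with a subset of $\{0,1\}^h$, where $h$ is constant. Take the encoding $\mathrm{Enc}$ of Lemma D.2 with $\eta=1/32$. Let $D_b$ be the law of the state holding the starting label for $b$, a sample of $\mathrm{Enc}(b)$, and blank work registers.

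The first step of a round stores the action and a disturbance. The disturbance consists of the fresh samples needed for a new encoding or, under the fair convention, the bits that generate them. A polynomial-size circuit decodes $b$, finds its successor $b'$, and outputs a fresh encoding and the type of $b'$. The subsequent steps run this circuit. The last step installs its outputs and erases all work registers.

This is a masking with $R=\mathrm{poly}(n)$, a shallow model and an admissible initial law. Labels have $O(\log n)$ bits. By Lemma 4.3, $Q^*$ and all $Q_t$ are therefore shallow, with size bounds independent of $t$.

All chain states have the same starting label. Fixing this label and the blank registers in a policy network only changes its first-layer biases, by a polynomial amount. For each $L$ and polynomial $w$, Lemma D.2 thus verifies condition 3 of Lemma 4.3 for infinitely many $n$.

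**Step 3: (C) implies (B).** Take $c=1/2$ and $\varepsilon=1/8$. The uniform policy earns at least $3/8$. In a trapped class, every path from it to $\pi^*$ contains a policy earning at most $1/8$.

**Step 4: If (D) fails, deep networks can be made shallow on average.** Let $u_n$ be $[0,1]$-valued functions computed by networks with polynomial depth, width and weights. Let $\rho_n$ be within $2^{-n}$ in total variation of admissible laws. We claim that for every inverse polynomial $\zeta$, some shallow $[0,1]$-valued $g$ has
$$\mathbb E_{\rho_n}|g-u_n|\le\zeta\quad\text{for all large }n.\tag{C.1}$$

Fixed-point arithmetic gives a polynomial-size circuit computing a $[0,1]$-valued $\tilde u$ with $|\tilde u-u_n|\le\zeta/4$. Take a power of two $N\in[4/\zeta,8/\zeta]$. Consider the predicate $\mathbf 1[\tilde u(x)\ge j/N]$, where $x$ has the admissible law and $j$ is uniform in $\{1,\dots,N\}$.

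Since (D) fails, a shallow function approximates this predicate with mean squared error at most $(\zeta/4)^2$. Average that function over $j$ and clip. The resulting error under $\rho_n$ is at most $3\zeta/4+2^{-n}$, which proves (C.1).

In a shallow family, (C.1) applies to the occupancy law of any policy computed by such a polynomial-size network, and to uniform mixtures of polynomially many such laws. Indeed, a circuit can simulate the MDP with polynomially many bits of precision, up to a geometric time truncated at $O(nH)$.

**Step 5: If (D) fails, so does (A).** By Lemma A.1, a polynomial-size network uniformly approximates $Q^*=Q^{\pi^*}$ to any inverse-polynomial accuracy. Apply (C.1) to this network under the on-policy state–action law. For $[0,1]$-valued functions, squared error is at most absolute error.

**Step 6: If (D) fails, so does (B).** Fix shallow policies $\pi_0,\pi_1$ and an inverse polynomial $\varepsilon$. Set
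$$\delta=\frac{\varepsilon}{4H},\qquad \zeta=\frac{\varepsilon\delta}{4H}.$$
Let $\widehat V_0,\widehat V_1$ be the networks of Lemma A.1. Let $\sigma_\theta$ be the path (3.1) with $\Delta=\widehat V_1-\widehat V_0$. By Theorem 3.1, it loses at most $\varepsilon/2$.

Choose a $\zeta$-net $\Theta$ of $[-2,2]$ of polynomial size. Let $\rho$ be the average of $d^{\sigma_\vartheta}$ over $\vartheta\in\Theta$. By (C.1), there are shallow $[0,1]$-valued $g_0,g_1$ for which
$$e=|g_0-\widehat V_0|+|g_1-\widehat V_1|$$
satisfies $\mathbb E_\rho e\le\zeta/|\Theta|$. Hence $\mathbb E_{d^{\sigma_\vartheta}}e\le\zeta$ for every $\vartheta\in\Theta$.

Let $\sigma'_\theta$ be the path (3.1) with $g_1-g_0$ in place of $\Delta$. It joins $\pi_0$ to $\pi_1$ within $\Pi_{\rm b}(O(1),\mathrm{poly}(n))$. Given $\theta$, choose $\vartheta\in\Theta$ within $\zeta$ of it. Formula (3.1) gives $|\sigma'_\theta-\sigma_\vartheta|\le(e+\zeta)/\delta$. By (2.1),
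$$|J(\sigma'_\theta)-J(\sigma_\vartheta)|\le2H\zeta/\delta=\varepsilon/2.$$
The two policies are therefore $\varepsilon$-connected in this class for all large $n$. ∎

### C.2 Proof of Theorem 5.3

If $\mathsf P\subseteq\mathsf{TC}^0$, then the circuit value problem is in $\mathsf{TC}^0$. Every polynomial-size circuit family is then shallow, and (D) fails under both conventions.

**General Disturbances.** Let $f\in\mathsf P\setminus\mathsf{TC}^0$. Call $n$ *$j$-hard* if, under some law on $\{0,1\}^n$, every clipped $(j,n^j)$-bounded network has mean absolute error at least $1/4$ on $f_n$.

Suppose that $n$ is not $j$-hard. These networks form a compact subset of $[0,1]^{2^n}$. The minimax theorem gives a distribution over them with expected error at most $1/4$ at every input. By Hoeffding's inequality, an average of $O(n)$ of them is within $1/3$ of $f_n$ everywhere. If this held for all large $n$, then $f$ would be in $\mathsf{TC}^0$.

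Thus every $j$ has infinitely many $j$-hard lengths. Choose $n_1<n_2<\cdots$ with $n_j$ being $j$-hard, and use the corresponding law at length $n_j$. Any shallow sequence is $(j,n_j^j)$-bounded at length $n_j$ for all large $j$. Clipping cannot increase its error, so its mean squared error there is at least $1/16$. This proves (D).

**Fair Disturbances.** By Barrington (1989), every $\mathsf{NC}^1$ language reduces by polynomial-size projections to computing a product $x_1\cdots x_n$ in the symmetric group $S_5$. The uniform law on $S_5^{n+1}$ is exponentially close to an admissible law.

Suppose that (D) fails, and apply this to the predicate $\mathbf 1[x_1\cdots x_n=y]$. Trying all $120$ values of $y$, a $\mathsf{TC}^0$ circuit then computes the product on a $1-o(1)$ fraction of words.

Now use the randomization of Kilian (1988). Put $u_0=1$, draw $u_1,\dots,u_n$ uniformly, and set $x_i'=u_{i-1}^{-1}x_iu_i$. For every word $x$, the word $x'$ is uniform and has product $x_1\cdots x_nu_n$. A majority vote over $O(n)$ trials finds the product of $x$ with error probability below $120^{-n}$. Some fixed choice of trials therefore works for all $x$. This gives $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎

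## D Auxiliary Lemmas

The first lemma is Yao's XOR lemma. We include Levin's argument to verify that it preserves constant depth.

**Lemma D.1 (Hardness amplification).** Assume (D), and fix $0<\alpha<1$. There are predicates $f'_n$ with polynomial-size circuits and admissible laws $\nu'_n$ with the following property. For every $L$ and polynomial $w$, there are infinitely many $n$ at which every $[-1,1]$-valued $(L,w(n))$-bounded network $G$ satisfies
$$\big|\mathbb E_{\nu_n'}\big[G\cdot(-1)^{f'_n}\big]\big|\le\alpha.$$

*Proof.* Put $\delta=n^{-\kappa}$, $\chi=(-1)^{f_n}$ and $K=\lceil(2/\delta)\ln(1/\alpha)\rceil$. Let $f'_n$ be the XOR of $K$ copies of $f_n$, and let $\nu_n'=\nu_n^K$. Suppose that, for all large $n$, some $G$ has absolute correlation above $\alpha$.

Let $a_j$ be the largest absolute correlation with $\chi^{\otimes j}$ obtained by fixing the last $K-j$ arguments of $G$. By averaging,
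$$1\ge a_0\ge\dots\ge a_K>\alpha\ge(1-\delta/2)^K.$$
Hence $a_j>(1-\delta/2)a_{j-1}$ for some $j$. Let $G'$ attain $a_j$, with its sign chosen to make the correlation positive, and define
$$t(x)=\mathbb E_{y\sim\nu_n^{j-1}}\big[G'(y,x)\chi^{\otimes(j-1)}(y)\big].$$
Then $|t|\le a_{j-1}$ and $\mathbb E[t\chi]=a_j$.

Replace the expectation over $y$ by an average of $\lceil4/(\alpha\delta)^2\rceil$ samples. By the variance bound, some fixed samples give mean absolute error at most $\alpha\delta/2$ over $x\sim\nu_n$. Divide by $a_{j-1}>\alpha$ and truncate to $[-1,1]$. The result is a shallow function $g$ with $\mathbb E[g\chi]>1-\delta$.

The function $(1-g)/2$ approximates $f_n$ with mean absolute error below $\delta/2$, and hence with mean squared error below $\delta$. This holds for all large $n$, contradicting (D). ∎

**Lemma D.2 (Masking a constant number of bits).** Assume (D), and fix $h\ge1$ and $0<\eta<1$. There is a randomized encoding $\mathrm{Enc}$ of $\{0,1\}^h$ with the following properties.

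1. Polynomial-size circuits compute it from samples of an admissible law, and decode it without error.
2. For every $L$ and polynomial $w$, there are infinitely many $n$ at which all clipped $(L,w(n))$-bounded networks $\pi$ and all $b,b'\in\{0,1\}^h$ satisfy
$$|\mathbb E\,\pi(\mathrm{Enc}(b))-\mathbb E\,\pi(\mathrm{Enc}(b'))|\le\eta.$$

*Proof.* Apply Lemma D.1 with $\alpha=\eta/h$. For independent $x_i\sim\nu'_n$, set
$$\mathrm{Enc}(b)=\big(x_i,\ b_i\oplus f'_n(x_i)\big)_{i\le h}.$$
Property 1 is immediate.

If $\pi$ distinguishes two messages by more than $\eta$, it distinguishes two messages differing in a single coordinate $i$ by more than $\eta/h$. By averaging, we can fix all $x_j$ with $j\ne i$ while preserving this gap. We obtain a $[0,1]$-valued network $g(x,e)$ with
$$\alpha<\big|\mathbb E[g(x,f'_n(x))-g(x,1-f'_n(x))]\big|=\big|\mathbb E[(g(x,0)-g(x,1))(-1)^{f'_n(x)}]\big|.$$
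The function $g(x,0)-g(x,1)$ takes values in $[-1,1]$ and is $(L+1,w'(n))$-bounded, for a polynomial $w'$ independent of $\pi$. Lemma D.1 excludes this for infinitely many $n$. ∎
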